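# One-Pass Approximation of Dynamic Geometric Problems in Arbitrary Norms and Metrics

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A dynamic geometric stream is a sequence of insertions and deletions of points. An algorithm reads it once, in little memory, and then estimates the cost of an optimization problem on the surviving points $P$. Indyk [13] introduced the model and gave cost estimators for four problems:

- Minimum spanning tree (MST) of $P$
- Minimum weight perfect matching of $P$
- Bi-chromatic matching, where each edge must join a red point to a blue point
- Facility location: given $f>0$, minimize $f|F|+\sum_{p\in P}\mathrm{dist}(p,F)$ over $F\subset P$

All four estimators embed the grid $\{1\dots\Delta\}^d$ into a random tree and sketch the numbers of points in the subtrees. They use $(d\log\Delta)^{O(1)}$ bits. Their approximation factor is $O(d\log\Delta)$, with one more logarithm for facility location, and it is the same for every $l_p$ norm.

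That factor is the distortion of the embedding, but a streaming algorithm is under no obligation to use trees. We therefore ask: *for a given norm, what is the best factor attainable in small space, and can any method do substantially better than embedding into trees?*

**Our results.** Up to logarithmic factors, we answer this for every norm. The answer is a quantity from discrepancy theory. The *vector balancing constant* $\beta$ of a norm is the least number such that any vectors $u_1,\dots,u_t$ of norm at most 1 admit signs with $\|\sum_i\pm u_i\|\le\beta$.

For all four problems, an embedding into trees achieves roughly $\beta$, and no one-pass algorithm with $(d\log\Delta)^{O(1)}$ bits does much better. Figure 1 gives the bounds. The lower bounds allow repeated points in the stream, and the upper bounds concern space only.

For example, let $\Delta\ge 5d^3$ and the space both be polynomial in $d$. Combined with estimates of Naor [21], our bounds show that, up to $d^{o(1)}$, the best factor is:

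- $d^{\max(1/2,1/p)}$ for $l_p$, so the factor $d$ of [13] is needed for $l_1$ but not for $l_\infty$
- $d^{3/4}$ for the nuclear norm and $d^{1/2}$ for the operator norm, on matrices with $d$ entries and equally many rows and columns
- at least $d^{1/2}$ for every norm

We also prove a coarser equivalence for arbitrary metrics. Consider $N$ points with distances in $[1,\Phi]$. Let $\gamma\ge1$ be the least number such that, for every $u$, some random partition into cells of diameter at most $\gamma u$ separates each pair at distance at most $u$ with probability at most $1/100$. One always has $\gamma=O(\log N)$.

For any family of metrics with $\log\Phi=(\log N)^{o(1)}$, we show that MST has a $(\log N)^{o(1)}$-approximation in $(\log N)^{O(1)}$ bits *if and only if* $\gamma=(\log N)^{o(1)}$.

| Ground space | Factor achieved | Factor needed with $s$ bits |
|---|---|---|
| Any norm, $\Delta\ge5d^3$ | $O(\beta\log^{5/2}d\,\log\Delta)$ | $\Omega\left(\frac{\beta}{\log d\,\log(sd)}\right)$ |
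| Any metric | $O(\gamma(\gamma+\log\log N)\log\Phi)$, MST only | $\Omega\left(\left(\frac{\gamma}{(\log N)^{1/(J+1)}\log(s\Phi\log N)}\right)^{1/J}\right)$ |

Figure 1: Summary of the bounds. Unless marked otherwise, each applies to all four problems. The integer $J\ge1$ is arbitrary. The algorithms use space polynomial in $d\log\Delta$ and in $\log(N\Phi)$, respectively.

**Our techniques.** The main step extracts a geometric object from an arbitrary algorithm. Take any distribution on pairs of nearby points whose marginal is well spread. We show that an algorithm yields a *filter*: a set of very small measure which, when it contains one point of the pair, has a fair chance of containing the other.

The extraction has two parts. First, an entropy argument shows that among any $s+2$ points there is a signed combination that an $s$-bit algorithm can hardly notice. Second, we add a cheap random mask to the input and use these combinations to move almost all input points into the mask. The points that cannot be moved form the filter.

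In a normed space, vectors that are hard to balance span a cube with no filters. In a general metric, we apply filters repeatedly until only one ball is left, and this produces partitions.

**The model.** The input is a multiset of points from a fixed $N$-point metric, and only points that are present may be deleted. A stream has at most $N^{10}$ operations. A $D$-approximation outputs a value in $[\mathrm{OPT},D\cdot\mathrm{OPT}]$ with probability at least $2/3$.

An $s$-bit algorithm has at most $2^s$ states. Its rules may depend arbitrarily on the metric and on $f$, and its running time is unrestricted. Our algorithms store their random bits, while our lower bounds hold even if randomness is free.

In [13] the points are assumed distinct, an assumption needed there only for facility location. Our hard streams repeat points, and we do not prove the lower bounds under distinctness.

**Previous work.** In constant dimension, MST has a $(1+\epsilon)$-approximation [9]. In high-dimensional $l_1$ and $l_2$, it has an $\tilde O(\log n)$-approximation for $n$ points in small space [5]. In $l_2$ a constant factor is possible in space $n^\epsilon$ [4]. Euclidean facility location is treated in [7] by means of space partitions.

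The MST lower bounds we know of are $s\ge(\log n)/D-\log D$ in $l_1$ [5], and $s=\Omega(\sqrt n)$ for $D<1.10$ in $l_2$ [4]. Neither excludes a constant factor in $d^{O(1)}$ bits. Strong lower bounds for dynamic streams are known for the diameter [17, 23].

The closest result in spirit is the equivalence of sketching and embedding for norms [1], which concerns the distance between two points. Naor [21] studied random partitions of general normed spaces. Our upper bound for norms combines [13] with a theorem of [8] on vector balancing; the main contributions here are the converses. A link from nearly shift-invariant densities to balancing appears in [10].

Reductions from streaming algorithms to linear sketches appear in [19, 11, 14]. We prove a substitute directly, using the entropy increments of a random walk [15]. Expansion of small sets was used for nearest neighbor lower bounds in [24].

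## 2. PRELIMINARIES

Balls $B(x,r)$ are closed, $\mathrm{TV}$ denotes total variation distance, and $\log$ is binary. We assume $d,\Phi\ge2$ and $s\ge1$. Norms on $\Re^d$ are taken to satisfy
$$\|x\|_\infty\le\|x\|\le\|x\|_1 .$$
The examples above satisfy this, and so does every norm after passing to an Auerbach basis. We use the following known results.

FACT 1 ([8]). *For every norm on $\Re^d$ there is an invertible matrix $U$ with $\|U^{-1}x\|_2\le\|x\|$ for all $x$, and with $\lambda:=E\|Ug\|=O(\beta\log^{5/2}d)$ for a standard Gaussian vector $g$.*

FACT 2 ([20]). *If every sequence of at most $d$ vectors in the unit ball has a signed sum of norm at most $h$, then $\beta\le2h$.*

FACT 3 (hypercontractivity, see [22]). *Choose a uniform point of $\{0,1\}^t$. Obtain $y$ and $y'$ from it independently, by resampling each coordinate with probability $\eta$. If $S$ has measure $p$, then*
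$$\Pr[y,y'\in S]\le p^{2/(1+(1-\eta)^2)}\le p^{1+\eta/2}.$$

FACT 4 (local Cheeger inequality [6]). *Let $S$ be a vertex set in a weighted graph. Suppose that for every $S'\subset S$, the weight leaving $S'$ is at least $h$ times the total degree of $S'$. Then the lazy random walk operator, restricted to $S$, has norm at most $1-h^2/4$ in $L_2$ of the stationary measure.*

FACT 5 ([2]). *For every $R$, an $N$-point metric has a random partition into cells of diameter at most $R$ that separates $x,y$ with probability $O(\log N)\,\mathrm{dist}(x,y)/R$.*

## 3. ALGORITHMS FOR NORMS

We keep the statistics of [13], but replace the cubes by cells adapted to the norm. Take $U$ and $\lambda$ from Fact 1, and note that $\lambda\ge E\|g\|_2\ge1$.

CLAIM 1. *For every $R$ there is a random partition into cells of diameter at most $R$ that separates $x,y$ with probability at most $12\lambda\|x-y\|/R$.*

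**Proof:** By scaling, let $R=4\lambda$. Let $G$ be the density of $Ug$, and let $\psi(x)=\max(0,1-\|x\|/(2\lambda))$. Then $\int G\psi\ge1/2$. The probability density $\phi$ proportional to $G\psi$ is supported in $B(0,2\lambda)$, and
$$\int|\partial_u\phi|\le2\left(E|\langle g,U^{-1}u\rangle|+\frac{\|u\|}{2\lambda}\right)\le3\|u\|.$$

Use correlated sampling [18] to draw, for each $x$, a center with density $\phi(\cdot-x)$. The centers of $x$ and $y$ differ with probability at most the $L_1$ distance between their densities, which is at most $3\|x-y\|$. Points with a common center form a cell. □

**The tree.** For $i=0\dots h$, where $h=\lceil\log(d\Delta)\rceil+1$, draw such a partition of the grid with $R=2^{i-1}$. Take the last partition to be trivial, and refine each one by all those of higher level.

Level 0 now consists of singletons, and level $i$ separates $x,y$ with probability $O(\lambda\|x-y\|/2^i)$. Join each level-$i$ cell to its parent by an edge of length $2^i$. This gives a dominating tree with expected distortion $O(\lambda h)$.

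Let $n(c)$ count the points in cell $c$. Define $t_i$, over the cells of level $i$, as follows:

- for MST, the number of non-empty cells minus one
- for matching, the number of cells with odd $n(c)$
- for bi-chromatic matching, $\sum_c|n_{\rm red}(c)-n_{\rm blue}(c)|$
- for facility location, $\sum_c\min(n(c),f/2^i)$

For non-empty $P$, the estimate is $\sum_i2^it_i$, plus $f$ in the last case.

CLAIM 2. *The estimate is at least* OPT, *and its expectation is $O(\lambda h)\,$*OPT.

**Proof:** For the first three problems, build a solution bottom-up. Inside the cells of level $i+1$ it needs at most $t_i$ new edges, each of length at most $2^i$. Conversely, $t_i$ is at most twice the number of optimal edges separated at level $i$. Hence $E[2^it_i]=O(\lambda)\,\mathrm{OPT}$.

For facility location, call a level-$i$ cell heavy if $2^in(c)\ge f$ or if it is the root. Open one facility in each heavy cell. A point whose lowest heavy cell has level $i>0$ pays at most $2^{i-1}$, which is its contribution at level $i-1$. If $i=0$, it pays nothing.

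Conversely, the cells containing optimal facilities contribute at most OPT to $2^it_i$. Every point in any other cell is separated from its facility, so these cells contribute $O(\lambda)\,\mathrm{OPT}$ in expectation. □

**The sketches.** It suffices to estimate each $t_i$ within a constant factor, with failure probability $1/(100h)$. For the first three statistics, use the sketches for distinct elements [16], ODD-COUNT [13] and the $l_1$ norm [12]. Accuracy $1\pm0.1$ in the first of these also detects whether $t_i=0$.

For the last statistic we must allow repeated points. Write it as $F=\sum_c\min(n(c),\tau)$. If $|P|\le\tau$ then $F=|P|$, and otherwise $F\ge\tau$.

Keep cells pairwise independently with probability $q$, and test with one counter whether they hold at least $\tau$ points. Equivalently, the test asks whether their part of $F$ is at least $\tau$. That part has mean $qF$ and variance at most $qF\tau$. So the test passes with probability at most $qF/\tau$, and fails with probability $O(\tau/(qF))$. Repeating it for $q=1,1/2,1/4,\dots$ locates $F$ within a constant factor.

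Finally, we use only pairwise separation probabilities. By Carathéodory's theorem, each random partition can therefore be supported on $N^2+1$ fixed partitions, and the choice takes $O(\log N)$ bits to store.

THEOREM 1. *For every norm on $\Re^d$, normalized as in Section 2, each of the four problems on $\{1\dots\Delta\}^d$ has a one-pass $O(\beta\log^{5/2}d\,\log(d\Delta))$-approximation that uses $(d\log\Delta)^{O(1)}$ bits, with no bound on the running time.*

## 4. FILTERS

Let $X$ be any $N$-point metric with distances in $[1,\Phi]$. Suppose that one of the four problems has an $s$-bit $D$-approximation on $X$ (for facility location, one for each $f$). Put
$$L=\lceil10^5s\Phi\log N\rceil,\qquad K=L^{10}.$$

A *cloud* on $V\subset X$ is a random probability measure on $V$. We write $y,y'$ for two independent samples from one realization of the cloud, and $\mu$ for the distribution of $y$. By Jensen's inequality, every set $S$ satisfies
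$$\Pr[y,y'\in S]\ge\mu(S)^2.\tag{1}$$

LEMMA 1. *Let $\ell\ge1$, let $r=2000D\ell$, and let $n\ge K$ be an integer. Suppose that a cloud on $V$ satisfies*
$$E\,\mathrm{dist}(y,y')\le\ell,\qquad\Pr[\mu(B(y,r))\le n^{-3}]\ge1/2.$$
*Then there is a set $S\subset V$ with*
$$0<\mu(S)\le K/n,\qquad|S|\le K|V|/n,\qquad\Pr[y'\in S\mid y\in S]\ge1/K.$$

The rest of this section proves the lemma. Its hypothesis implies $N\ge n^3/2$ and $r<\Phi$.

### 4.1 Tools

We view the algorithm as processing updates $\pm e_x$ to a vector $T\in\mathbb Z^V$. Fix a point $o\in V$.

- For MST and facility location, the updates insert and delete $x$.
- For matching, either update inserts both $x$ and $o$.
- For bi-chromatic matching, $+e_x$ inserts a red $x$ and a blue $o$, and $-e_x$ uses the opposite colors.

In the last two cases, the triangle inequality shows that the cost depends only on $T$, and that one update changes it by at most $\Phi$.

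Let $W_1,W_2,\dots$ be independent and uniform in $\{0,1\}^V$, and feed them to the algorithm in batches. Put $Y_j=W_1+\dots+W_j$. Let $Z_j$ consist of the state after $j$ batches together with all of the algorithm's coins.

For a given $j$, let $P_z$ be the distribution of $Y_j$ conditioned on $Z_j=z$, and define
$$\rho_z(v)=\mathrm{TV}(P_z,P_z+v).$$
This function is symmetric and subadditive in $v$. A *relation* is a non-zero $v\in\{-1,0,1\}^V$ with $\rho_z(v)\le1/N$.

CLAIM 3. *For some $j<N^4$, with probability at least $0.99$ over $z=Z_j$, every set of $s+2$ points of $V$ supports a relation.*

**Proof:** Let $H_j=H(Y_j\mid Z_j)$, so that $H_0=0$ and $H_j\le N\log(j+1)$. The batch $W_{j+1}$ is independent of $(Y_j,Z_j)$, and together with $Z_j$ it determines $Z_{j+1}$. Therefore
$$I(W_{j+1};Y_{j+1}\mid Z_j,Z_{j+1})=H(Y_{j+1}\mid Z_j,Z_{j+1})-H_j\le H_{j+1}-H_j.$$
For some $j<N^4$, the right side is at most $\log(N^4+1)/N^3\le(400N)^{-2}$.

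Let $Q_{z,z'}$ be the distribution of $Y_{j+1}$ given $Z_j=z$ and $Z_{j+1}=z'$. Call a batch $w$ *typical* for $z$ if
$$\mathrm{TV}(P_z+w,Q_{z,z'})\le1/(2N),$$
where $w$ leads from $z$ to $z'$. By Pinsker's inequality, this distance has expectation at most $1/(400N)$. So a batch is atypical with probability at most $1/200$. With probability at least $0.99$ over $z$, at least half of all batches are then typical.

Fix such a $z$ and a set $I$ of $s+2$ points. Some setting of the coordinates outside $I$ has at least $2^{s+1}$ typical extensions. Two of them, $w\ne w'$, lead to the same $z'$. Then $w-w'$ is a relation supported on $I$. □

### 4.2 Hard inputs

Put $k=2L$ and $m=\lfloor n/L^6\rfloor$. The final vector is the sum of a *mask* and a *signal*:
$$T=\sum_{i=1}^m\alpha_ie_{x_i}+\sum_{a=1}^n\sum_{b=1}^k\sigma_be_{y_{ab}}.$$
The $x_i$ are drawn from $\bar\mu$, the average of $\mu$ and the uniform distribution on $V$. Each $\alpha_i$ is uniform in $\{1\dots\lceil n/i\rceil\}$. We take $\sigma_b=(-1)^b$ for bi-chromatic matching and $\sigma_b=1$ otherwise. There are two cases for the signal:

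- CLUSTERED: for each $a$, the points $y_{a1}\dots y_{ak}$ are sampled from one fresh realization of the cloud
- SCATTERED: all $y_{ab}$ are sampled from $\mu$

All choices are otherwise independent.

With $j$ from Claim 3, the stream consists of $W_1\dots W_j$ followed by $T-Y_j$, with each coordinate moved monotonically. This stream is legal, has length below $N^{10}$, and is independent of the algorithm's coins. The output is a function of $(Z_j,T-Y_j)$.

CLAIM 4. *With probability at least $0.99$, the cost is at most $101nk\ell$ in the clustered case, and at least $200Dnk\ell$ in the scattered case. For facility location we take $f=r$.*

**Proof:** The mask has total multiplicity at most $n(2+\ln n)$. It therefore changes either matching cost by at most $nL=nk/2$.

In the clustered case, $\sum_{a,b}\mathrm{dist}(y_{ab},y_{a1})\le100nk\ell$ with probability $0.99$. This sum pays for connecting, matching or serving the points within each cluster. Joining the clusters and the mask points, or opening a facility at each of them, costs at most $(n+m)\Phi\le nk$.

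In the scattered case, call $y_{ab}$ light if $\mu(B(y_{ab},r))\le n^{-3}$. By Chebyshev's inequality, at least $nk/3$ signal points are light with probability $0.995$. The probability that some light point has another signal point within distance $r$ is at most $(nk)^2/n^3\le0.005$. So suppose that $nk/3$ signal points are isolated in this sense. Then:

- MST costs at least $(nk/3-1)r/2$, since the MST of a subset costs at most twice as much as that of the whole set.
- Either matching costs at least $nkr/6-nk/2$.
- Facility location pays at least $r/2$ in each of the disjoint balls of radius $r/2$ around these points.

Each bound is at least $nkr/10$. □

It follows that the two distributions of $(Z_j,T-Y_j)$ are at distance at least $0.3$. The next claim therefore completes the proof of Lemma 1.

CLAIM 5. *If no set as in Lemma 1 exists, these distributions are at distance at most $0.07$.*

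**Proof:** Fix $Z_j=z$ as in Claim 3. Call a set *free* if it supports no relation. A free set has at most $s+1$ points.

Starting from $I_0=\emptyset$, define
$$S_i=\{x\notin I_i:I_i\cup\{x\}\text{ is free}\}.$$
If $x_i\in S_{i-1}$, we call $i$ *kept* and put $I_i=I_{i-1}\cup\{x_i\}$. Otherwise $I_i=I_{i-1}$. The sets $S_i$ decrease, and
$$E\sum_{i<m}\bar\mu(S_i)=E|I_m|\le s+1.$$
With probability $0.99$ the sum is at most $L$. Fix $x_1\dots x_m$ for which this holds. By monotonicity, $\bar\mu(S_{i-1})\le L/i$ for all $i\le m$.

Let $S=S_m$. Both $\mu(S)$ and $|S|/|V|$ are at most $2L/m\le4L^7/n$. Since $S$ does not satisfy the lemma,
$$q:=\Pr[y,y'\in S]\le\mu(S)/K\le4/(nL^3).$$

We now modify $T$ twice, in both cases, and then compare the results. Under our conditioning, $Y_j$, the $\alpha_i$ and the signal remain independent.

*Moving points into the mask.* For $x\notin S$, take the first $i$ with $x\notin S_i$. Either $x\in I_i$, or $I_i\cup\{x\}$ supports a relation that involves $x$. In both cases there is $v_x\in\{-1,0,1\}^{I_i}$ with $\rho_z(e_x-v_x)\le1/N$. For $x\in S$, put $v_x=0$.

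Let $G$ be the part of the signal that lies in $S$, and let $R=\sum_{a,b}\sigma_bv_{y_{ab}}$. By subadditivity of $\rho_z$, replacing the signal by $G+R$ changes the distribution of $T-Y_j$ by at most $nk/N\le0.01$.

*Absorbing their fluctuations.* The vector $R$ is supported on $I_m$, and its mean is the same in both cases. Let $\bar R$ be this mean, rounded to integers.

For a kept $i$, the coordinate $v_x(x_i)$ can be non-zero only if $x\in S_{i-1}$. The $n$ groups of signal points are independent, so
$$\mathrm{Var}\,R(x_i)\le nk^2\mu(S_{i-1})\le2nk^2L/i.$$
Shifting $\alpha_i$ by an integer $c$ changes its distribution by at most $|c|i/n$. Thus replacing $R$ by $\bar R$ costs at most
$$\sum_{i\text{ kept}}\frac in\left(k\sqrt{2nL/i}+1\right)\le L\left(k\sqrt{2Lm/n}+\frac mn\right)\le0.01.$$

*Comparing what is left.* The two cases now differ only in $G$. For one group, record the set of pairs $(b,y_{ab})$ with $y_{ab}\in S$. By (1), in either case two given points of the group both lie in $S$ with probability at most $q$.

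Compare the distribution of the record with the signed measure that gives $\mu(x)$ to each singleton $\{(b,x)\}$, $x\in S$, and $1-k\mu(S)$ to the empty set. The singletons contribute at most $k^2q$ to the $L_1$ distance. So do the larger sets, and so does the empty set. Summing over the groups, the two distributions of $G$ are at total variation distance at most $3nk^2q\le48/L\le0.01$.

The two conditionings, the four replacements and this comparison add up to at most $0.07$. □

## 5. LOWER BOUND FOR NORMS

We now find a cloud without filters in every normed space. The first step is the partial coloring method [3], used in the contrapositive. Put
$$r_0=\frac{\beta}{3(1+\log_{4/3}d)}.$$

CLAIM 6. *There are $t\le d$ vectors $u_i$ in the unit ball such that $\|\sum_iv_iu_i\|>r_0$ for every $v\in\{-1,0,1\}^t$ with at least $t/4$ non-zero entries.*

**Proof:** Otherwise, given at most $d$ vectors, we could repeatedly sign a quarter of the unsigned ones at cost $r_0$. After at most $1+\log_{4/3}d$ rounds, we would have a signed sum of norm at most $\beta/3$. Fact 2 would then give $\beta\le2\beta/3$. □

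In particular, $r_0<t$. We may assume $r_0\ge1$, since otherwise the bound we seek is trivial.

**The cube.** Round $d^2u_i$ to an integer vector $u_i'$. The rounding error has norm at most $d/2$. For $b\in\{0,1\}^t$, put $\pi(b)=\sum_ib_iu_i'$. Then:

- flipping one bit moves $\pi(b)$ by at most $2d^2$
- flipping at least $t/4$ bits moves it by more than $d^2r_0-td/2\ge d^2r_0/2$

If $\Delta\ge5d^3$, a translate of the image $X$ of $\pi$ lies in the grid. This metric has $N\le2^d$ and $\Phi\le2d^3$, so its parameter $K$ satisfies $\ln K=O(\log(sd))$.

**The cloud.** We show that $D=\Omega(r_0/\ln K)$. If $t<200\ln K$, this follows from $r_0<t$.

Otherwise, take the image under $\pi$ of the cloud in Fact 3, with $\eta=(200\ln K)/t$. It satisfies $E\,\mathrm{dist}(y,y')\le\ell:=400d^2\ln K$. By Hoeffding's inequality, every ball of radius $d^2r_0/2$ centered in $X$ has measure at most $e^{-t/8}$.

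Suppose that $2000D\ell\le d^2r_0/2$. Then Lemma 1 applies with $n=\lfloor e^{t/24}\rfloor\ge K$. It gives a set $S$ of measure $p\le K/n\le e^{-t/50}$. Applying Fact 3 to $\pi^{-1}(S)$ yields
$$1/K\le\Pr[y'\in S\mid y\in S]\le p^{\eta/2}\le K^{-2},$$
a contradiction. We have proved the following.

THEOREM 2. *Take any norm on $\Re^d$, normalized as in Section 2, and let $\Delta\ge5d^3$. Every one-pass $s$-bit $D$-approximation for any of the four problems on multisets in $\{1\dots\Delta\}^d$ has*
$$D=\Omega\left(\frac{\beta}{\log d\,\log(sd)}\right).$$
*For the two matching problems, this holds even without deletions.*

With Section 3, this gives a converse to the method of [13]. If such an algorithm exists, then the grid embeds into dominating random trees with distortion $O(D\log^{7/2}d\,\log(sd)\log\Delta)$.

The best constant that can replace $12\lambda$ in Claim 1 is the *separation modulus* of the norm. Section 3 works with any such partitions. So Theorem 1 holds with this modulus in place of $\beta\log^{5/2}d$, and Theorem 2 holds with it in place of $\beta$, at the loss of a factor $\log^{5/2}d$. The examples in the introduction now follow from Theorem 3 and Corollary 4 of [21].

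## 6. GENERAL METRICS

A general metric need not contain a suitable cube. We instead apply Lemma 1 repeatedly.

### 6.1 Lower bound

Keep the assumptions of Section 4. Fix $u\ge1$; for smaller $u$, the partition into singletons suffices. Suppose that no random partition of diameter at most $R$ separates each pair at distance at most $u$ with probability at most $1/100$. We will bound $R/u$.

**An expanding walk.** By the minimax theorem, there are weights of total 1 on these pairs such that every partition of diameter at most $R$ cuts weight more than $1/100$.

Repeatedly remove a non-empty set of diameter at most $R$ whose outgoing weight is at most $1/200$ of its total degree, both measured in the remaining graph. If this exhausted $X$, it would cut weight at most $1/100$. So it stops at a non-empty graph $X'$ that has no such set.

Let $\pi$ be the stationary measure of $X'$, and let $M$ be the operator of $\tau$ lazy steps, with $\tau$ to be chosen. For non-empty $A\subset X'$, define
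$$\Lambda(A)=\max\{\|M\phi\|^2:\ \|\phi\|=1,\ \phi\text{ is supported on }A\},$$
with norms in $L_2(\pi)$. Then $\Lambda(X')=1$. In $\tau$ steps, a walk from $A$ stays within distance $\tau u$ of $A$. Fact 4 therefore gives an absolute constant $c>0$ such that
$$\Lambda(A)\le e^{-c\tau}\quad\text{whenever }\mathrm{diam}(A)+2\tau u\le R.\tag{2}$$

**The cloud of a set.** Take a maximizer $\phi\ge0$ for $A$, so that $M^2\phi=\Lambda(A)\phi$ on $A$. Choose $z$ with probability $\pi(z)(M\phi)(z)^2/\Lambda(A)$. Given $z$, choose $y$ with probability $M(z,y)\phi(y)/(M\phi)(z)$.

This defines a cloud on $A$ with $\mathrm{dist}(y,y')\le2\tau u$. By reversibility, its marginal is $\mu=\phi^2\pi$. For $S\subset A$ we have $\Pr[y,y'\in S]=\|M(\phi1_S)\|^2/\Lambda(A)$. Hence, if $\mu(S)>0$,
$$\Lambda(S)/\Lambda(A)\ge\Pr[y'\in S\mid y\in S]\ge\mu(S).\tag{3}$$

Let $\mathrm{cov}_\ell(A)$ be the least number of balls of radius $\ell$ in $X$ that cover $A$. Put $D'=20000D$.

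CLAIM 7. *Let $\ell\ge\tau u$ and $n\ge K$. Every non-empty $A\subset X'$ has a non-empty subset $A'$ with $\Lambda(A')\ge\Lambda(A)/K$ such that*
$$\mathrm{cov}_\ell(A')\le(K/n)\,\mathrm{cov}_\ell(A)\qquad\text{or}\qquad\mathrm{cov}_{D'\ell}(A')\le n^3.$$

**Proof:** Let $V$ be the centers of a smallest cover of $A$. Map each point of $A$ to a center within distance $\ell$. The cloud of $A$ becomes a cloud on $V$ with $\mathrm{dist}(y,y')\le4\ell$. Put $r=8000D\ell$.

If Lemma 1 applies to this cloud with parameter $4\ell$, let $A'$ be the preimage of $S$. This gives the first alternative.

Otherwise, the centers whose $r$-balls have measure above $n^{-3}$ carry at least half of the measure. Let $A'$ be their preimage. A maximal subset of these centers with pairwise distances above $2r$ has fewer than $n^3$ points. The balls of radius $2r+\ell\le D'\ell$ around that subset cover $A'$.

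In both cases, (3) bounds $\Lambda(A')$. □

**Iterating.** Fix $J\ge1$, and put $\theta=(\log N)^{1/(J+1)}$ and $\ell_j=(D')^j\tau u$. We construct sets $A_0=X',A_1,\dots,A_J$ with
$$\ln\mathrm{cov}_{\ell_j}(A_j)\le6\theta^{J+1-j}\ln K.$$

This holds for $j=0$. Given $A_j$, apply Claim 7 repeatedly with $\ell=\ell_j$ and $n=\lfloor K^{2\theta^{J-j}}\rfloor$. The first alternative lowers $\ln\mathrm{cov}_{\ell_j}$ by at least $\frac12\theta^{J-j}\ln K$, so it occurs at most $12\theta$ times. The second alternative then yields $A_{j+1}$, with $\Lambda(A_{j+1})\ge K^{-13\theta}\Lambda(A_j)$.

The set $A_J$ is covered by at most $K^{6\theta}$ balls of radius $\ell_J$. One of them has measure at least $K^{-6\theta}$ in the cloud of $A_J$. By (3), we obtain a set of diameter at most $2\ell_J$ with $\Lambda\ge K^{-19J\theta}$.

Choose $\tau=\lceil20J\theta\ln K/c\rceil$. Then (2) forces $R<2\ell_J+2\tau u\le4(D')^J\tau u$.

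THEOREM 3. *There is an absolute constant $C$ with the following property. Suppose that one of the four problems has a one-pass $s$-bit $D$-approximation on multisets in an $N$-point metric with distances in $[1,\Phi]$. Then, for every integer $J\ge1$,*
$$\gamma\le(CD)^J(\log N)^{1/(J+1)}\log(s\Phi\log N).$$

### 6.2 Algorithm

The partitions that define $\gamma$ may cut very short edges too often for Section 3 to apply. For MST we get around this by weighting each point by the inverse of its number of neighbors. We count a point only when all its neighbors can be recovered. Similar devices are used for $l_2$ in [4].

Let $b=\lceil C_1\log N\rceil$ for a large constant $C_1$. Put $m=\lceil3\ln b\rceil$ and $\Gamma=20\gamma(\gamma+\log b)$. We use the $O(\log\Phi)$ scales $u$ with $\Gamma u=1/2,1,2,4,\dots$ up to $\Phi$.

Let $\nu_u$ be the largest number of points of $P$ with pairwise distances above $\Gamma u$. At most $\nu_u-1$ edges of the MST are longer than $\Gamma u$, so
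$$\mathrm{OPT}\le2\Gamma\sum_uu(\nu_u-1).\tag{4}$$

**The estimator.** At scale $u$, draw a partition of diameter $u$ from Fact 5. Fix a representative in every cell, and let $Q$ be the set of representatives of the non-empty cells. Counting separated MST edges gives $E[|Q|-1]\le b\cdot\mathrm{OPT}/u$.

If $|Q|\le b$, let $F_u+1$ be the largest number of points of $Q$ with pairwise distances above $3u$. Then $\nu_u-1\le F_u\le2\,\mathrm{OPT}/u$.

If $|Q|>b$, we use independent partitions from the definition of $\gamma$: $\Pi_1\dots\Pi_m$ for distance $3u$, and $\Pi_0$ for distance $3\gamma u$.

- The $j$-th *label* of $p$ is a fixed representative of its cell in $\Pi_j$.
- Two points of $Q$ are *neighbors* if their $j$-th labels agree for more than $m/2$ indices $j$. The number of neighbors of $p$, including $p$, is $\deg(p)$.
- For a cell $c$ of $\Pi_0$, the set $Q_c$ consists of the points of $Q$ that have a label in $c$.
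- A point $p\in Q\cap c$ is *good* if at least $m/2$ of its labels lie in $c$. All its neighbors then belong to $Q_c$.

If $|Q_c|\le b$, let $w_c$ be the sum of $1/\deg(p)$ over the good points $p\in Q\cap c$. Otherwise let $w_c=0$. Put $F_u=\sum_cw_c+|Q|/b$.

CLAIM 8. *We have $E[F_u]=O(\mathrm{OPT}/u)$ for every $u$. With probability at least $0.96$, we also have $\sum_uu(\nu_u-1)\le4\sum_uuF_u$.*

**Proof:** Only the case $|Q|>b$ needs an argument. Cut a tour of $P$ of length at most $2\,\mathrm{OPT}$ into pieces of length $u$. This splits $Q$ into at most $1+2\,\mathrm{OPT}/u$ groups of diameter at most $3u$.

By Hoeffding's inequality, two points of a group fail to be neighbors with probability at most $1/b$. So a point in a group of size $g$ has $E[1/\deg(p)]\le2/g+2/b$. Given $Q$, the expectation of $F_u$ is thus at most
$$2+4\,\mathrm{OPT}/u+3|Q|/b\le4\,\mathrm{OPT}/u+10(|Q|-1)/b.$$
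This proves the first statement.

For the second, take $\nu_u$ points with pairwise distances above $\Gamma u$. The balls of radius $(\Gamma/2-1)u$ around their representatives are disjoint. At most $|Q|/b$ of these balls contain more than $b$ points of $Q$.

Consider any other ball, with center $x$, and put $B_i=Q\cap B(x,3\gamma ui)$. Some $i\le\log b$ has $|B_{i+1}|\le2|B_i|$. Neighbors are within distance $3\gamma u$, so
$$\sum_{p\in B_i}1/\deg(p)\ge1/2.$$
Moreover, if $p\in B_i$ lies in the cell $c$ of $\Pi_0$, then $Q_c$ is within distance $6\gamma^2u$ of $p$. It therefore lies inside the ball, and $|Q_c|\le b$.

If all these points $p$ were good, we would have $\nu_u\le2F_u$. Each fails to be good with probability at most $1/50$ over $\Pi_0$. By Markov's inequality, with probability at least $0.96$ we lose at most half of their total weight $\sum u/\deg(p)$, taken over all scales. □

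**The sketches.** The partitions are stored as in Section 3. Sparse recovery detects and handles the case $|Q|\le b$.

In the other case, each $w_c$ lies in $[0,b]$ and is determined by $Q_c$, and at most $m|Q|$ of the sets $Q_c$ are non-empty. We estimate their number, and $|Q|$, by [16]. We also sample non-empty sets $Q_c$ nearly uniformly, recovering those of size at most $b$. As in [9], this is done by subsampling the cells $c$ at geometric rates and keeping sparse recovery sketches at each rate.

With $(bm\log\Phi)^{O(1)}$ samples, the average of $w_c$ is known to within $1/(10bm)$. This determines every $F_u$ within a constant factor. By (4) and Claim 8, a suitable constant multiple of $\Gamma\sum_uuF_u$ is the required estimate.

THEOREM 4. *In every $N$-point metric with distances in $[1,\Phi]$, MST has a one-pass $O(\gamma(\gamma+\log\log N)\log\Phi)$-approximation that uses $(\log(N\Phi))^{O(1)}$ bits, with no bound on the running time.*

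Theorem 4, together with Theorem 3 for arbitrarily large fixed $J$, gives the equivalence stated in the introduction.
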